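# The Exact Communication Limit of Federated Optimization over Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence analyses of wireless federated learning (FL) describe how the channel slows down a given algorithm. In this paper, we determine how fast any algorithm can converge. Consider $N$ devices with smooth, strongly convex losses of condition number $\kappa$, sharing an orthogonal uplink that carries $R$ nats per model coordinate in total. We prove that, in high dimension, the minimax mean square error (MSE) is $e^{-2R/\Lambda}$ up to a factor depending only on $N$ and $\kappa$, where

$$\Lambda=\Lambda(N,\kappa)=\frac12\left(N+\sqrt{N^2+(N-1)\frac{(\kappa-1)^2}{\kappa}}\right).\tag{1}$$

Asymptotically, each halving of the distance to the optimum therefore costs exactly $\Lambda$ bits per coordinate. The converse permits arbitrary coding, interaction and local computation. For two devices, we also determine the exact trade-off between the number of messages and their rate, and show that uncoded analog transmission attains it. Finally, we bound the exponent of every over-the-air protocol. For two devices, this bound is asymptotically tight at high signal-to-noise ratio (SNR).

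## I. Introduction

In wireless FL, edge devices train a common model by repeatedly sending information about their local losses to a server, and the uplink is usually the bottleneck. There are two families of transmission schemes. Digital FL gives the devices orthogonal resources, while over-the-air computation (AirComp) lets their signals add up in the channel [2]. Zhu et al. [1] analyzed AirComp-based FedAvg and showed that its convergence depends on the SNR, the number of local updates, and whether gradients, models or model differences are sent. Their comparison raises a more basic question: what should the devices send, and what is the fastest convergence that a given channel permits?

From the perspective of algorithm design, accelerated methods with compression converge linearly [3], [4], and achievable trade-offs between bit rate and convergence rate are known [5]. Lower bounds of matching order are available in restricted models. These include gradient and proximal oracles, where the characteristic factor is $N+\sqrt{N\kappa}$ [6], and methods satisfying a span condition [4], [7]. Information-theoretic limits have also been obtained for coding stochastic subgradients over a Gaussian channel [8].

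From the perspective of unrestricted protocols, Tsitsiklis and Luo [9] proved an $\Omega(d\log(1/\epsilon))$ bit bound for two devices in dimension $d$. Alistarh and Korhonen [10] extended it to $N$ devices and left the dependence on $\kappa$ open. Bounds for linear systems and regression appear in [11], [12]. Arjevani and Shamir [7] asked for assumption-free bounds for multi-round protocols.

The closest work on exact rates is by Lin, Kostina and Hassibi [13]. They found the optimal contraction factor of quantized gradient descent with one worker and left the multi-worker case open. None of these works identifies the optimal exponent for several devices with $\kappa>1$.

### A. Main Contributions

- We determine the optimal convergence exponent of orthogonal-access FL for every $N\ge2$ and $\kappa>1$. The channel enters only through its capacity. For noiseless links, we also prove a strong converse.
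- We give an algorithm attaining this exponent for all smooth, strongly convex losses. Each device sends a coarse description of the residual of a local proximal problem.
- For two devices, we determine the optimal contraction factor per message at every rate.
- We prove a converse for all protocols over the Gaussian multiple-access channel (MAC) with feedback, and match it within 3 dB for two devices.

Table I summarizes the results, with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Table I. Main results.**

| Result | Setting | Minimax MSE, up to a constant factor |
|---|---|---|
| Corollary 1 | $N$ devices, $R$ nats per coordinate | $e^{-2R/\Lambda}$ |
| Theorem 3 | Two devices, $T$ messages of average rate $R$ | $\lambda^T$, where $\frac{\lambda(\lambda-\rho^2)}{1-\rho^2\lambda}=e^{-2R}$ |
| Theorem 4 | Two devices, $B$ MAC uses per coordinate | Between $(1+2\mathsf{SNR})^{-(1-\rho^2)B}$ and $(1+\mathsf{SNR})^{-(1-\rho^2)B}$ |

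### B. Organization and Notation

Section II collects preliminaries, and Section III gives the model and algorithm. Section IV states the main results, and Section V treats two variants. Sections VI and VII discuss the scope and conclude. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Information is measured in nats. The letter $C\ge1$ denotes constants depending only on $N$ and $\kappa$, which may change between lines. We write $D_d\asymp f$ if $f/C\le\liminf_{d\to\infty} D_d\le\limsup_{d\to\infty}D_d\le Cf$.

## II. Preliminaries

### A. Optimization Problem

Device $n\in\{1,\dots,N\}$ holds a loss $F_n:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $\theta^*$ of $F=\frac1N\sum_nF_n$.

**Assumption 1.** Each $F_n$ is $1$-strongly convex and $\kappa$-smooth, with $\kappa>1$, and $\|\nabla F_n(0)\|\le1$.

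The two constants equal to one only fix the units. They give $\|\theta^*\|\le1$. The gap $F(\theta)-F(\theta^*)$ lies between $1/2$ and $\kappa/2$ times $\|\theta-\theta^*\|^2$, so all results also hold for the optimality gap. For $x=\theta-\theta'$ and $g=\nabla F_n(\theta)-\nabla F_n(\theta')$, we have [14, Thm. 2.1.12]

$$\langle g-x,\;g-\kappa x\rangle\le0.\tag2$$

### B. Probabilistic Tools

Besides the channel coding theorem, we use four standard facts.

- **(F1) Donsker–Varadhan inequality.** For probability measures $\nu,\pi$ and $f$ bounded below, $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^f$.
- **(F2) Concentration** [15, Ch. 5]. If $f$ is $L$-Lipschitz on $SO(d)$ in Frobenius norm and $d\ge3$, then $\ln\mathbb Ee^{f-\mathbb Ef}\le C_0L^2/d$ under Haar measure, with $C_0$ universal.
- **(F3) Matrix beta law** [16, Sec. 3.3]. Let $P$ be a uniformly random rank-$r$ orthogonal projector on $\mathbb R^d$. Let $U$ be a fixed matrix with $k\le\min(r,d-r)$ orthonormal columns. Then $X=U^{\mathsf T}PU$ has density proportional to $\det(X)^{(r-k-1)/2}\det(I-X)^{(d-r-k-1)/2}$ on $0\prec X\prec I$.
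- **(F4) Spherical caps** [17]. For a uniform unit vector $z\in\mathbb R^d$ and fixed $\varphi\in(0,1)$, $\Pr(z_1^2\ge\varphi)=(1-\varphi)^{d/2}e^{o(d)}$.

## III. System Model

### A. FL over an Orthogonal Uplink

The uplink is a fixed memoryless channel of capacity $C_{\rm ch}>0$. It is either a finite-alphabet channel, such as a noiseless bit pipe, or a real Gaussian channel with a constraint on the expected average power.

An *orthogonal protocol* has $\ell$ slots and a public history that starts with a shared random seed. In each slot, the history determines which device speaks. Its symbol may be any function of its entire loss, its private randomness and the history. The channel output is appended to the history, so the downlink is free and noiseless. The output $\hat\theta$ is a function of the final history.

The protocol has *budget* $R$ if $\ell C_{\rm ch}\le Rd$. Define

$$\mathcal D_d(R)=\inf_{\text{protocols}}\ \sup_{F_1,\dots,F_N}\mathbb E\|\hat\theta-\theta^*\|^2,$$

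where the protocols have budget $R$ and the losses satisfy Assumption 1.

**Remark 1.** The model includes any number of local updates, local second-order methods, momentum, error feedback, adaptive scheduling and joint source-channel coding.

### B. Proposed Algorithm

Set $\zeta=\frac{\kappa+1}{2(\Lambda-N+1)}$ and $\omega=(N-1)\zeta$. The local update operator of device $n$ is

$$\mathcal T_n(w)=\arg\min_\theta\Big\{F_n(\theta)+\frac\omega2\|\theta\|^2-N\zeta\langle w,\theta\rangle\Big\}-w.$$

A random map $Q$ has *fidelity* $\varphi\in(0,1]$ if, for every vector $r$,

$$\mathbb EQ(r)=\varphi r,\qquad\mathbb E\|Q(r)\|^2=\varphi\|r\|^2.\tag3$$

**Algorithm 1.** Initialize $u_1=\dots=u_N=0$. Repeat the following steps with fresh randomness, and output $\hat\theta=\sum_nu_n$.

- *Step a:* The server picks a device $n$ uniformly at random.
- *Step b:* That device computes $r=\mathcal T_n\big(\sum_{m\ne n}u_m\big)-u_n$.
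- *Step c:* The server obtains $Q(r)$, adds it to $u_n$, and broadcasts the result.

**Remark 2.** Without compression, this is an incremental proximal method related to Finito and Point-SAGA [18], [19]. For $N=2$, its steps are those of Peaceman–Rachford splitting [20]. Sending residuals goes back to Schalkwijk and Kailath [21] and is used for optimization in [22]. Our contribution is the tuning and its exact analysis.

## IV. Convergence Analysis

### A. Main Results and Analysis

**Theorem 1 (Convergence of Algorithm 1).** *Under Assumption 1, in every dimension, $T$ rounds with fidelity $\varphi$ give*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\,(1-\varphi/\Lambda)^T.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Converse for Arbitrary Protocols).** *For each $d$, there is a distribution on quadratic losses satisfying Assumption 1 with the following property. For every $R\ge0$ and every sequence of orthogonal protocols with budget $R$,*

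$$\liminf_{d\to\infty}\mathbb E\|\hat\theta-\theta^*\|^2\ge C^{-1}e^{-2R/\Lambda}.$$

*Over a noiseless bit pipe, moreover, $\Pr\big(\|\hat\theta-\theta^*\|^2\le C^{-1}e^{-2R/\Lambda}\big)\to0$.*

*Proof.* See Appendix B. ∎

**Corollary 1 (Exact Communication Limit).** *For every $R\ge0$, $\mathcal D_d(R)\asymp e^{-2R/\Lambda}$.*

*Proof.* The lower bound is Theorem 2. The upper bound is proved in Appendix A. ∎

**Remark 3.** The converse extracts a trajectory resembling Algorithm 1 from the posterior means of an arbitrary protocol. Whenever one device resolves part of its residual, the other devices' inputs move in a new direction. Their residuals then grow by a fixed fraction of the resolved amount. A log-determinant inequality converts this balance into an information cost with no loss in the exponent.

The balance is analogous to sequential rate-distortion arguments in control [23]. To ensure that the directions are new, we adapt the pinning technique of [24], [25].

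### B. Case Study

By Corollary 1, reaching MSE $\epsilon$ in high dimension requires

$$\frac\Lambda2\log_2\frac1\epsilon+O_{N,\kappa}(1)$$

bits per coordinate, and this many suffice. As $\kappa\to1$, we have $\Lambda\to N$, the cost of describing one vector per device. For $\kappa\gg N$, we have $\Lambda\sim\frac12\sqrt{(N-1)\kappa}$. For example, $\Lambda(25,100)\approx39.8$.

On a Gaussian uplink with $B$ channel uses per coordinate, the minimax MSE is $\asymp(1+\mathsf{SNR})^{-B/\Lambda}$. Separate source and channel coding attains this limit, and no amount of local computation improves the exponent.

## V. Variants

### A. Two Devices with a Limited Number of Messages

Corollary 1 uses many short messages. We now let $N=2$ and allow only $T$ alternating messages, each a run of consecutive slots of one device. Their lengths may be chosen adaptively. Let $\mathcal D_d(T,R)$ be the minimax MSE with total budget $TR$.

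**Theorem 3 (Exact Rate–Latency Trade-off).** *For $R>0$, let $\lambda\in(\rho^2,1)$ be the positive root of*

$$\lambda^2=\rho^2(1-e^{-2R})\lambda+e^{-2R}.\tag4$$

*Then $\mathcal D_d(T,R)\asymp\lambda^T$ for every $T\ge1$.*

*Proof.* See Appendix C. ∎

**Remark 4.** Suppose each message has $d$ uses of a Gaussian channel, so that $e^{-2R}=1/(1+\mathsf{SNR})$. Let the device send its residual uncoded at full power, with its norm available as side information. The server undoes the scaling and multiplies by $\varphi=\mathsf{SNR}/(1+\mathsf{SNR})$. This satisfies (3) with $\varphi=1-e^{-2R}$. By Appendix C, uncoded transmission therefore attains the optimal factor $\lambda$.

For $\kappa=100$, this factor is about $0.894$ at 0 dB and $0.733$ at 10 dB, compared with $\rho^2\approx0.669$ without noise.

### B. Over-the-Air Protocols

Now all devices transmit together, and the public history records $Y_t=\sum_nX_{n,t}+Z_t$ with independent $Z_t\sim\mathcal N(0,1)$. Each device has expected average power at most $\mathsf{SNR}$. After at most $Bd$ slots, every device outputs a model, possibly using its own loss. Let $\mathcal D_d^{\rm air}(B)$ be the minimax value of the largest MSE among the devices.

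**Theorem 4 (Limits of AirComp).** *For every divisor $k\ge2$ of $N$,*

$$\liminf_{d\to\infty}\mathcal D^{\rm air}_d(B)\ge C^{-1}\big(1+N^2\mathsf{SNR}/k\big)^{-kB/\Lambda(k,\kappa)}.$$

*For $N=2$, where $2/\Lambda=1-\rho^2$, we also have*

$$\limsup_{d\to\infty}\mathcal D_d^{\rm air}(B)\le C(1+\mathsf{SNR})^{-(1-\rho^2)B}.$$

*Proof.* See Appendix D. ∎

**Remark 5.** Orthogonal access with the same total power has exponent $\ln(1+N\mathsf{SNR})/\Lambda$ per unit of $B$. Taking $k=N$ shows that AirComp improves this exponent by at most a factor of $N$. For two devices, the optimal gain tends to exactly two as $\mathsf{SNR}\to\infty$.

## VI. Discussions

*1) Dimension.* As in classical rate-distortion theory, $d\to\infty$ with the other parameters fixed. We do not give an explicit dimension threshold for the converse. The digital scheme uses exponentially large random codebooks, which the analog scheme of Remark 4 avoids.

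*2) Local computation.* Algorithm 1 solves its local problems exactly. The converse also covers devices that use stochastic gradients, but it does not measure the additional sampling error studied in [1].

*3) Open cases.* We do not determine the exact MAC exponent at finite SNR or for $N>2$. Our proof needs the local losses to remain independent given the public history, and superposition destroys this independence.

## VII. Concluding Remarks

We determined the optimal convergence exponent of strongly convex FL over an orthogonal uplink. It is twice the channel capacity divided by $\Lambda(N,\kappa)$, per channel use per coordinate. Proximal residuals are an optimal choice of local information. For two devices, we also obtained the exact cost of limiting the number of messages and located the AirComp limit within 3 dB.

## Appendix A: Proofs of Theorem 1 and Corollary 1

### A. Preliminaries

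From (1), $(\Lambda-1)(\Lambda-N+1)=(N-1)(\kappa+1)^2/(4\kappa)$. Hence

$$\Lambda=N-1+\frac{\kappa+1}{2\zeta}=1+\frac{(N-1)(\kappa+1)\zeta}{2\kappa}.\tag5$$

As a function of $\zeta$, the difference of the last two expressions is decreasing, positive at $1$ and negative at $\kappa$. Thus $1<\zeta<\kappa$. Define

$$\alpha=\frac{\zeta-1}{\omega+1},\qquad\beta=\frac{\kappa-\zeta}{\omega+\kappa},\qquad v=\alpha\beta,\qquad b=\frac{\beta-\alpha}2,$$

so that $\alpha,\beta\in(0,1)$. Consider the positive pairs

$$(1+\alpha,\,1-\beta)=\Big(\frac{N\zeta}{\omega+1},\frac{N\zeta}{\omega+\kappa}\Big),$$

$$\big(1-(N-1)\alpha,\,1+(N-1)\beta\big)=\Big(\frac N{\omega+1},\frac{N\kappa}{\omega+\kappa}\Big).$$

Their arithmetic means are $1-b>0$ and $1+(N-1)b>0$. By (5), both have harmonic mean $N/\Lambda$. The product of a pair equals the product of its two means, so

$$1-2b-v=\tfrac N\Lambda(1-b),\qquad 1+2(N-1)b-(N-1)^2v=\tfrac N\Lambda\big(1+(N-1)b\big).$$

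Linear combinations of these equations give

$$1-(N-1)v=\frac N\Lambda,\qquad2b-(N-2)v=\frac N\Lambda\,b.\tag6$$

For $N=2$, we have $\zeta=\sqrt\kappa$, $\alpha=\beta=\rho$ and $b=0$.

### B. Proof of Theorem 1

The point $\theta=w+\mathcal T_n(w)$ solves $\nabla F_n(\theta)+\omega\theta=N\zeta w$. Therefore the vectors $u_n^*=(\zeta\theta^*-\nabla F_n(\theta^*))/(N\zeta)$ satisfy

$$\sum_nu_n^*=\theta^*,\qquad\mathcal T_n\Big(\sum_{m\ne n}u_m^*\Big)=u_n^*,\qquad\|u_n^*\|\le C.$$

Put $e_n=u_n-u_n^*$, $w_n=\sum_{m\ne n}e_m$ and $t_n=\mathcal T_n(\sum_{m\ne n}u_m)-u_n^*$. Inequality (2) applies with $x=w_n+t_n$ and $g=N\zeta w_n-\omega x$. Here $g-x=(\omega+1)(\alpha w_n-t_n)$ and $g-\kappa x=-(\omega+\kappa)(\beta w_n+t_n)$, so

$$\|t_n\|^2+2b\langle t_n,w_n\rangle\le v\|w_n\|^2.\tag7$$

Let $V=V_1+bV_2$, where $V_1=\sum_n\|e_n\|^2$ and $V_2=\sum_n\langle e_n,w_n\rangle$. This quadratic form has eigenvalues $1-b$ and $1+(N-1)b$. Hence $\|\hat\theta-\theta^*\|^2\le CV$, and initially $V\le C$.

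If device $n$ is chosen, then $r=t_n-e_n$. By (3) and (7), the expected change in $V$ is

$$\varphi\big(\|t_n\|^2-\|e_n\|^2+2b\langle t_n-e_n,w_n\rangle\big)\le\varphi\big(v\|w_n\|^2-\|e_n\|^2-2b\langle e_n,w_n\rangle\big).\tag8$$

We have $\sum_n\|w_n\|^2=(N-1)V_1+(N-2)V_2$. By (6), the average over $n$ of the right side of (8) is exactly $-\varphi V/\Lambda$. Iterating proves the theorem. ∎

### C. Proof of the Upper Bound in Corollary 1

The case $R=0$ is trivial. Otherwise fix $T$ and $0<R'<R/T$. In each round, draw $\lfloor e^{R'd}\rfloor$ uniform unit vectors from the shared seed, and let $Q(r)$ be the projection of $r$ onto the best aligned one. By rotational symmetry, (3) holds with $\varphi$ equal to the expected squared cosine. By (F4), $\liminf_d\varphi\ge1-e^{-2R'}$.

Since $\|Q(r)\|\le\|r\|$ and (7) holds, the iterates of $T$ rounds are bounded independently of $d$. Round the projection coefficient toward zero to a multiple of $1/d$. It then takes $O(\log d)$ bits, and (8) changes by $O(1/d)$.

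Send each index and coefficient in $\lfloor\ell/T\rfloor$ slots, where $\ell=\lfloor Rd/C_{\rm ch}\rfloor$, using a code with vanishing maximal error probability. Project the output onto the unit ball, so that decoding errors contribute $o(1)$ to the MSE. Letting $R'\uparrow R/T$ gives

$$\limsup_d\mathcal D_d(R)\le C\big(1-(1-e^{-2R/T})/\Lambda\big)^T.$$

The right side tends to $Ce^{-2R/\Lambda}$ as $T\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Here $o(1)$ may denote a random quantity tending to zero in probability as $d\to\infty$, with all other parameters fixed. We write $X\approx Y$ if $\|X-Y\|=o(1)$. By projection, we may assume $\|\hat\theta\|\le1$.

### A. The Hard Instance

Let $p=\beta/(\alpha+\beta)$, and let $P_1,\dots,P_N$ be independent uniform projectors of rank $\lfloor pd\rfloor$. Fix a unit vector $g$, put $c=g/\zeta$, and set

$$H_n=P_n+\kappa(I-P_n),\qquad F_n(\theta)=\tfrac12\theta^{\mathsf T}H_n\theta-\langle g,\theta\rangle.$$

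Define

$$K_n=N\zeta(H_n+\omega I)^{-1}-I=\alpha P_n-\beta(I-P_n).$$

Then $\|K_n\|\le1$, $K_n^2=vI-2bK_n$ and $\mathbb EK_n=O(1/d)\,I$.

For any matrix $W$, the map $O\mapsto\operatorname{tr}(WOK_nO^{\mathsf T})$ is $2\|W\|_F$-Lipschitz. Apply (F1) and (F2) to the posterior of $K_n$ given any $\sigma$-field $\mathcal G$, and optimize over $W$. This gives

$$\mathbb E\big\|\mathbb E[K_n\mid\mathcal G]-\mathbb EK_n\big\|_F^2\le C\,I(K_n;\mathcal G)/d.\tag9$$

### B. Three Lemmas

For a subspace $\mathcal U$ with orthonormal basis $U$, put $X=U^{\mathsf T}P_nU$ and

$$J_n(\mathcal U)=-p\ln\det\frac Xp-(1-p)\ln\det\frac{I-X}{1-p}\in[0,\infty].$$

This is a sum of binary relative entropies over the eigenvalues of $X$.

**Lemma 1.** *If $w\in\mathcal U\subseteq\mathcal U'$ and $J_n(\mathcal U')<\infty$, then $J_n(\mathcal U)\le J_n(\mathcal U')$ and*

$$\operatorname{dist}(K_nw,\mathcal U')^2\ge e^{J_n(\mathcal U)-J_n(\mathcal U')}\operatorname{dist}(K_nw,\mathcal U)^2.$$

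*Proof.* It suffices to add one unit vector $e\perp\mathcal U$. Since $w\in\mathcal U$, we may replace $K_n$ by $P_n$. Put $y=U^{\mathsf T}P_ne$ and $z=e^{\mathsf T}P_ne$. The two Schur complements are

$$s_1=z-y^{\mathsf T}X^{-1}y,\qquad s_2=1-z-y^{\mathsf T}(I-X)^{-1}y.$$

The weighted arithmetic-geometric mean inequality gives

$$e^{J_n(\mathcal U)-J_n(\mathcal U')}=\Big(\frac{s_1}p\Big)^p\Big(\frac{s_2}{1-p}\Big)^{1-p}\le s_1+s_2=1-y^{\mathsf T}(X-X^2)^{-1}y\le1.$$

For $w=Uh$, the squared distance from $P_nw$ to $\mathcal U$ is $D=h^{\mathsf T}(X-X^2)h$. Adding $e$ reduces it by $(y^{\mathsf T}h)^2$. By Cauchy–Schwarz, this is at most $D\,y^{\mathsf T}(X-X^2)^{-1}y$. ∎

**Lemma 2.** *Fix $k$ and $\nu\in(0,1)$. Uniformly over deterministic subspaces of dimension at most $k$, $\mathbb E\exp(\nu dJ_n(\mathcal U)/2)\le e^{o(d)}$.*

*Proof.* View $J_n$ as a function $J(X)$. By (F3), the density of $X$ is proportional to $e^{-dJ(X)/2}f(X)$, where $1\le f(X)\le\det(X-X^2)^{-(k+2)/2}$. Also,

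$$J(X)\ge-\min(p,1-p)\ln\det(X-X^2)-k\ln2.$$

Hence $\int e^{-(1-\nu)dJ/2}f\,dX$ is bounded for large $d$. Since $J$ is continuous and $J(pI)=0$, the normalizing integral is at least $e^{-o(d)}$. ∎

**Lemma 3.** *Let $A_1,\dots,A_N$ be symmetric with spectra in $[-\beta,\alpha]$. For any vectors $y_n$, put $f_n=A_n\sum_{m\ne n}y_m-y_n$. Then $\max_n\|y_n\|\le C\max_n\|f_n\|$.*

*Proof.* The matrix $\tilde H_n=N\zeta(A_n+I)^{-1}-\omega I$ has spectrum in $[1,\kappa]$. With $y=\sum_ny_n$,

$$(\tilde H_n+\omega I)(y+f_n)=N\zeta(y-y_n).$$

Summing over $n$ gives $(\sum_n\tilde H_n)y=-\sum_n(\tilde H_n+\omega I)f_n$, which bounds $y$. The displayed identity then bounds each $y_n$. ∎

### C. Flattening the Posteriors

The likelihood of each public symbol depends only on the earlier history and the speaker's data and private randomness. Therefore $K_1,\dots,K_N$ are independent given the history, and a symbol changes only the speaker's posterior. The chain rule and the definition of capacity show that the history has mutual information at most $Rd$ with $(K_n)_n$.

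Let $\gamma=d^{-1/4}$. Call device $n$ *flat* if the conditional variance of $h^{\mathsf T}K_nh'$ is at most $\gamma$ for all unit vectors $h,h'$. By (F2), all devices are initially flat for large $d$.

For the analysis, we insert extra public bits, which the original protocol ignores. After each slot, repeat the following while the speaker $n$ is not flat. Take the first violating pair $(h,h')$ in a fixed countable dense list, and let the speaker announce a random sign with mean $X=h^{\mathsf T}K_nh'$. These bits preserve conditional independence.

Given the history, the sign has covariance $\operatorname{Var}X>\gamma$ with $X$, and variance at most one. It therefore moves the posterior mean of $K_n$ by at least $\gamma^2$ in expected squared Frobenius norm. The posterior means are bounded martingales, so the total number $M$ of extra bits has finite mean. Given the original history, the extra bits form a prefix-free string and have entropy at most $\mathbb EM$.

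Let $\mathcal F_t$ be the history after slot $t$ and its extra bits. Since the $K_n$ are independent, $\sum_nI(K_n;\mathcal F_\ell)\le Rd+\mathbb EM$. Orthogonality of martingale increments and (9) give $\gamma^2\mathbb EM\le C(Rd+\mathbb EM)/d$. Hence

$$\mathbb EM=O(\sqrt d),\qquad\sum_nI(K_n;\mathcal F_\ell)\le Rd+O(\sqrt d),\tag{10}$$

and all devices are flat at every $\mathcal F_t$.

Now let $\mathcal U$ be any $\mathcal F_\ell$-measurable subspace of bounded dimension, and put $J=\sum_nJ_n(\mathcal U)$. By (F1), Lemma 2 and (10), and then letting $\nu\uparrow1$,

$$\limsup_d\mathbb EJ\le2R.\tag{11}$$

In particular, $J$ is almost surely finite for large $d$.

Over a bit pipe, for each shared seed there are at most $e^{Rd+o(d)}$ histories with $M\le d^{3/4}$. Each determines one subspace. Lemma 2, independence of the $P_n$, Markov's inequality and a union bound give

$$\Pr(J>2R')\to0\qquad\text{for every }R'>R.\tag{12}$$

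### D. The Trajectory of a Protocol

Let $0=t_0\le\dots\le t_S\le\ell$ be stopping times, with $S$ independent of $d$. Put

$$\mathcal G_s=\mathcal F_{t_s},\qquad A_{n,s}=\mathbb E[K_n\mid\mathcal G_s],\qquad\Delta_{n,s}=A_{n,s+1}-A_{n,s}.$$

Starting from $u_{n,0}=0$, define

$$w_{n,s}=c+\sum_{m\ne n}u_{m,s},\qquad\delta_{n,s}=\Delta_{n,s}w_{n,s},\qquad u_{n,s+1}=u_{n,s}+\delta_{n,s}.$$

These vectors are bounded independently of $d$. Let $\mathcal U_s$ be the span of $c$ and all $\delta_{m,s'}$ with $s'<s$. It is $\mathcal G_s$-measurable and contains $u_{n,s}$ and $w_{n,s}$. From now on, $J=\sum_nJ_n(\mathcal U_S)$.

Suppose $h$ is bounded and determined by $\mathcal G_s$, while $h'$ is bounded and determined by $\mathcal G_s$ and $(K_m)_{m\ne n}$. Flatness and conditional independence give

$$\mathbb E\langle h',(K_n-A_{n,s})h\rangle^2=O(\gamma)\to0.\tag{13}$$

The same holds at $\mathcal F_\ell$ with the corresponding posterior mean.

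**Lemma 4.** *For $m\ne n$ and bounded $\mathcal G_s$-measurable $h$,*

$$\langle h,\delta_{n,s}\rangle\approx0,\quad\langle\delta_{m,s},\delta_{n,s}\rangle\approx0,\quad\langle h,A_{m,s+1}\delta_{n,s}\rangle\approx0,\quad A_{m,s}\delta_{n,s}\approx0.$$

*Proof.* Put $\xi_n=(K_n-A_{n,s})w_{n,s}$. By conditional independence, the four quantities are the expectations given $\mathcal G_{s+1}$ of

$$\langle h,\xi_n\rangle,\qquad\langle\xi_m,\xi_n\rangle,\qquad\langle K_mh,\xi_n\rangle,\qquad A_{m,s}\xi_n.$$

The first three tend to zero in $L^2$ by (13). Applying flatness row by row gives $\mathbb E\|A_{m,s}\xi_n\|^2\le O(\gamma)\,\mathbb E\|A_{m,s}\|_F^2$. This tends to zero by (9) and (10). ∎

Fix $\tau\in(0,1)$. Put $x_{n,s}=\|\delta_{n,s}\|^2$ and define

$$a_{n,0}=a_0:=v\|c\|^2+\tau,\qquad a_{n,s+1}=a_{n,s}-x_{n,s}+v\sum_{m\ne n}x_{m,s}.\tag{14}$$

Let $\mathcal E_\eta$ be the event that

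$$t_S=\ell\qquad\text{and}\qquad\sum_{s<S}\sum_{m\ne n}\|\Delta_{m,s}\|_F^2\|\Delta_{n,s}\|_F^2\le\eta,$$

where the inner sum is over ordered pairs.

**Lemma 5.** *There is $\eta>0$, depending only on $\tau,N,\kappa$, such that the following hold on $\mathcal E_\eta$ outside an event of probability $o(1)$. First, $a_{n,s}>x_{n,s}$ for all $n$ and $s<S$. Second,*

$$J\ge\sum_{n,\,s<S}\ln\frac{a_{n,s}}{a_{n,s}-x_{n,s}}-1,\qquad\max_na_{n,S}\le C\big(\|\hat\theta-\theta^*\|^2+\tau\big).\tag{15}$$

*Proof.* We work on $\mathcal E_\eta$.

*Step 1: The recursion tracks the residuals.* Put $q_{n,s}=\sum_{s'<s}x_{n,s'}$ and $\Gamma=\|c\|^2+\sum_nq_{n,S}$. Lemma 4 gives

$$\|u_{n,s}\|^2\approx q_{n,s},\qquad\|w_{n,s}\|^2\approx\|c\|^2+\sum_{m\ne n}q_{m,s},\qquad\langle u_{n,s},w_{n,s}\rangle\approx0.$$

In particular, $v\|w_{n,s}\|^2-\|u_{n,s}\|^2\approx a_{n,s}-\tau$.

Define the residual $r_{n,s}=K_nw_{n,s}-u_{n,s}$ and its posterior mean $e_{n,s}=A_{n,s}w_{n,s}-u_{n,s}$. Then $e_{n,0}\approx0$ and $e_{n,s+1}=e_{n,s}+A_{n,s+1}\sum_{m\ne n}\delta_{m,s}$. The last two parts of Lemma 4 yield

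$$\|e_{n,s+1}\|^2\approx\|e_{n,s}\|^2+\Big\|\sum_{m\ne n}\Delta_{n,s}\Delta_{m,s}w_{m,s}\Big\|^2.$$

Hence $\|e_{n,s}\|^2\le N\eta\Gamma+o(1)$. Dropping indices, and using $K^2=vI-2bK$ and (13),

$$\|r\|^2=v\|w\|^2-2\langle bw+u,Kw\rangle+\|u\|^2\approx a-\tau-2\langle bw+u,e\rangle.$$

Thus $\|r_{n,s}\|^2$ differs from $a_{n,s}-\tau$ by at most $C\sqrt\eta\,\Gamma+o(1)$. By (6),

$$\sum_n(a_{n,S}-\tau)=Nv\|c\|^2-\frac N\Lambda(\Gamma-\|c\|^2).$$

Since $\sum_n\|r_{n,S}\|^2\ge0$, it follows that $\Gamma\le C+o(1)$ when $\eta$ is small. Decreasing $\eta$ further, we obtain outside an event of probability $o(1)$

$$\big|\,\|r_{n,s}\|^2-(a_{n,s}-\tau)\big|\le\tau/2,\qquad\|e_{n,s}\|^2\le\tau\qquad\text{for all }n,s.\tag{16}$$

*Step 2: Information cost.* Fix $n$ and $s$, and omit these indices where possible. Let $\Pi,\Pi'$ be the projectors onto $\mathcal U_s,\mathcal U_{s+1}$. Applying (13) to orthonormal bases of these subspaces gives

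$$\Pi Kw\approx\Pi A_sw,\qquad\Pi'Kw\approx\Pi'A_{s+1}w=\Pi'A_sw+\delta.$$

Also, $\langle A_sw,\delta\rangle\approx0$ and $\|\Pi'A_sw\|\ge\|\Pi A_sw\|$. Therefore

$$x':=\operatorname{dist}(Kw,\mathcal U_s)^2-\operatorname{dist}(Kw,\mathcal U_{s+1})^2\ge x-o(1).$$

Since $u\in\mathcal U_s$, (16) gives $x'\le\operatorname{dist}(Kw,\mathcal U_s)^2\le a-\tau/2$. Thus $a-x\ge\tau/2-o(1)$. By Lemma 1,

$$J_n(\mathcal U_{s+1})-J_n(\mathcal U_s)\ge\ln\frac a{a-x'}\ge\ln\frac a{a-x}-o(1).$$

Summing these finitely many inequalities proves the first bound in (15).

*Step 3: An accurate output forces small residuals.* Put $\varepsilon=\|\hat\theta-\theta^*\|$ and

$$y_n=\frac{(\zeta I-H_n)\hat\theta}{N\zeta},\qquad\bar y_n=\mathbb E[y_n\mid\mathcal F_\ell].$$

Direct calculation gives

$$y_n=K_n(\hat\theta-y_n),\qquad c+\sum_ny_n-\hat\theta=-\nabla F(\hat\theta)/\zeta.\tag{17}$$

The matrix $H_n$ is an affine function of $K_n$. By (13) at $\mathcal F_\ell$, the vectors $y_n-\bar y_n$ are asymptotically orthogonal to each other and to $c+\sum_m\bar y_m-\hat\theta$. The sum of these $N+1$ vectors has norm at most $C\varepsilon$ by (17). Hence $\|y_n-\bar y_n\|\le C\varepsilon+o(1)$.

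With $\bar w_n=c+\sum_{m\ne n}\bar y_m$, (17) now gives

$$\|K_n\bar w_n-\bar y_n\|\le C\varepsilon+o(1).\tag{18}$$

Recall that $t_S=\ell$. By (13), $(K_n-A_{n,S})\bar w_n$ is asymptotically orthogonal to $A_{n,S}\bar w_n-\bar y_n$. So (18) also holds with $A_{n,S}$ in place of $K_n$.

Lemma 3 applied to $u_{n,S}-\bar y_n$, together with $\|e_{n,S}\|\le\sqrt\tau$, gives $\|u_{n,S}-\bar y_n\|\le C(\varepsilon+\sqrt\tau)+o(1)$. By (18), the same bound holds for $\|r_{n,S}\|$. The second bound in (15) follows from (16). ∎

### E. Completing the Proof

*Choice of stopping times.* Fix $0<\chi\le\eta/(2N)$ and let $S=\lceil\chi^{-3}\rceil$. Let $t_{s+1}$ be the first time after $t_s$ at which some posterior mean has moved by more than $\chi$ in Frobenius norm since $t_s$. If there is no such time, set $t_{s+1}=\ell$. Only one posterior changes in a slot, so for each $s$ at most one device has $\|\Delta_{n,s}\|_F>\chi$.

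Put $Z=\sum_{n,\,s<S}\|\Delta_{n,s}\|_F^2$. By (9) and (10), $\mathbb EZ\le C(R+1)$ for large $d$. If $Z\le1/\chi$, then $t_S=\ell$, since otherwise $Z>S\chi^2\ge1/\chi$. In that case, the sum defining $\mathcal E_\eta$ is also at most $2N\chi^2Z\le\eta$. Hence

$$\Pr(\mathcal E_\eta)\ge1-C(R+1)\chi.$$

*Cost of the recursion.* For a positive vector $a\in\mathbb R^N$, define

$$\Psi(a)=\frac1{1+v}\sum_n\ln a_n+\frac{Nv\Lambda}{1+v}\ln\Big(\frac1N\sum_na_n\Big).$$

By (6), $(N+Nv\Lambda)/(1+v)=\Lambda$. Thus $\Psi(a)\le\Lambda\ln\max_na_n$, with equality for constant vectors.

Interpolate one step of (14) linearly by $a(z)$, $z\in[0,1]$, and put $X=\sum_nx_n$. Then $a_n'(z)=vX-(1+v)x_n$ and $\sum_na_n'(z)=-NX/\Lambda$. Consequently,

$$-\frac{d}{dz}\Psi(a(z))=\sum_n\frac{x_n}{a_n(z)}-\frac{vX}{1+v}\Big(\sum_n\frac1{a_n(z)}-\frac{N^2}{\sum_na_n(z)}\Big)\le\sum_n\frac{x_n}{a_n(0)-zx_n}.$$

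Here we used the arithmetic-harmonic mean inequality and $a_n(z)\ge a_n(0)-zx_n>0$. Integrating over $z$ and summing over $s$ gives

$$\sum_{n,\,s<S}\ln\frac{a_{n,s}}{a_{n,s}-x_{n,s}}\ge\Lambda\ln\frac{a_0}{\max_na_{n,S}}.$$

Since $a_0\ge v/\zeta^2$, Lemma 5 shows that, with probability at least $1-C(R+1)\chi-o(1)$,

$$J\ge\Lambda\ln\frac1{C_1(\|\hat\theta-\theta^*\|^2+\tau)},\tag{19}$$

where $C_1\ge1$ depends only on $N$ and $\kappa$.

*Conclusion.* Pass to a subsequence along which the MSE tends to its lower limit $D$. We always have $J\ge0$, and the right side of (19) is at most $\Lambda\ln(1/\tau)$. Taking expectations and using (11) and Jensen's inequality gives

$$2R\ge\Lambda\ln\frac1{C_1(D+\tau)}-C(R+1)\chi\ln\frac1\tau.$$

Letting $\chi\to0$ and then $\tau\to0$ yields $D\ge e^{-2R/\Lambda}/C_1$.

For the strong converse, take $\tau=e^{-2R/\Lambda}/(4C_1)$. If $\|\hat\theta-\theta^*\|^2\le\tau$ and (19) holds, then $J\ge2R+\Lambda\ln2$. By (12), this has vanishing probability. Letting $\chi\to0$ completes the proof. ∎

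## Appendix C: Proof of Theorem 3

Here $v=\rho^2$ and $b=0$.

### A. Achievability

Run Algorithm 1 with alternating devices. Let $m_t$ be the mean square of $u_n-u_n^*$ for the device updated by message $t$, with initial values $m_{-1},m_0\le C$. By (8),

$$m_t\le(1-\varphi)m_{t-2}+\varphi\rho^2m_{t-1}.$$

For $\varphi=1-e^{-2R}$, induction and (4) give $m_t\le C\lambda^t$. The output MSE is at most $2(m_T+m_{T-1})\le C\lambda^T$, since $\lambda>\rho^2$. The implementation in Appendix A-C approaches this fidelity with vanishing additional error.

### B. Converse

Apply Lemma 5 with $S=T$, taking the ends of the messages as stopping times. Only one posterior changes during each message, so $\mathcal E_\eta$ always holds.

Number the messages from $0$, and write $x_s$ for the speaker's value of $x_{n,s}$. Define $z_0=z_1=a_0/(1-v)$ and $z_{s+2}=z_s-x_s$. By induction on (14), the values $a_{n,s}$ of the next speaker and the other device are $z_s-vz_{s+1}$ and $z_{s+1}-vz_s$. Both are positive. Hence all $z_s$ are positive, and $y_s=\ln(z_s/z_{s+1})$ satisfies

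$$y_0=0,\qquad|y_s|<\ln(1/v)\ \ (s\le T),\qquad y_s+y_{s+1}\ge0\ \ (s<T).$$

Define

$$\psi(y)=\ln\frac{e^y-v}{e^{-y}-v}=2y+2\sum_{j\ge1}\frac{v^j}j\sinh(jy).$$

The sum in (15) equals

$$\sum_{s<T}\ln\frac{e^{y_s}-v}{e^{-y_{s+1}}-v}=\sum_{s=0}^T\psi(y_s)+\ln\frac{1-v}{e^{y_T}-v}\ge\sum_{s=0}^T\psi(y_s)-C.$$

Pair consecutive indices from the end, leaving $y_0=0$ alone if necessary. When $y+y'\ge0$,

$$\sinh(jy)+\sinh(jy')=2\sinh\tfrac{j(y+y')}2\cosh\tfrac{j(y-y')}2\ge2\sinh\tfrac{j(y+y')}2.$$

Replacing each pair by two copies of its average therefore does not increase $\sum_s\psi(y_s)$. It also makes every argument nonnegative.

On nonnegative arguments, $\psi$ is convex. At $y^*=\ln(1/\lambda)$, equation (4) gives $\psi(y^*)=2R$. The tangent bound at $y^*$ yields

$$J\ge2R(T+1)+\psi'(y^*)\Big(\ln\frac{z_0}{z_{T+1}}-(T+1)y^*\Big)-C$$

with probability $1-o(1)$. Moreover, by (15),

$$z_{T+1}\le\frac{\max_na_{n,T}}{1-v}\le C(\|\hat\theta-\theta^*\|^2+\tau).$$

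Take expectations as in Appendix B-E, using $\limsup_d\mathbb EJ\le2RT$ and $\psi'(y^*)\ge2$. We obtain $D+\tau\ge\lambda^{T+1}/C$, where $D$ is the lower limit of the MSE. Let $\tau\to0$ and use $\lambda>\rho^2$. ∎

## Appendix D: Proof of Theorem 4

### A. Converse

Divide the devices into $k$ equal groups. Give all members of group $j$ the $j$-th loss of the hard instance for $k$ devices. The sum of a group's signals has average power at most $(N/k)^2\mathsf{SNR}$.

Replace each MAC slot by $k$ orthogonal slots, in which the groups send their summed signals through independent Gaussian noises of variance $1/k$. Adding the outputs reproduces the MAC output. This is an orthogonal protocol for $k$ devices with budget

$$R=\frac{kB}2\ln\big(1+N^2\mathsf{SNR}/k\big).$$

Let $\hat\theta_1,\hat\theta_2$ be the outputs of devices in different groups, each with MSE at most $D$. They are independent given the simulated public history $\mathcal F$, so

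$$\mathbb E\|\hat\theta_1-\mathbb E[\hat\theta_1\mid\mathcal F]\|^2\le\mathbb E\|\hat\theta_1-\hat\theta_2\|^2\le4D.$$

The public estimate $\mathbb E[\hat\theta_1\mid\mathcal F]$ thus has MSE at most $9D$ on the hard distribution. Theorem 2 gives the claim.

### B. Achievability for Two Devices

Each device subtracts its own signal from the feedback and obtains a Gaussian channel from the other device. Both directions have capacity $\frac12\ln(1+\mathsf{SNR})$ and operate simultaneously.

Use $T$ rounds of $\lfloor Bd/T\rfloor$ slots, updating both $u_1$ and $u_2$ in every round with the quantizer and codes of Appendix A-C. The fidelity approaches $\varphi=1-(1+\mathsf{SNR})^{-B/T}$. Since $b=0$, we have $V=\|e_1\|^2+\|e_2\|^2$. By (8), each round multiplies $\mathbb EV$ by at most $1-\varphi(1-\rho^2)$, up to vanishing errors. Both devices can output the projection of $u_1+u_2$ onto the unit ball. Letting $d\to\infty$ and then $T\to\infty$ proves the bound. ∎
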